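# Existence of warm starts for multimodal distributions: Sharp bounds for the tilt coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reweighted Annealed Leap-Point Sampler of Lee and Santana-Gijzen samples from a mixture given a warm start for each component. A warm start is a point towards which the target can be tilted, at every strength, without that component's share of the mass falling below a coefficient $c_{tilt}$. We ask whether such points exist. For isotropic Gaussian tilts on $\mathbb R^d$, the best coefficient that can be guaranteed is $(3/4)^{d/2}$ times the weight of the component, up to a universal constant. Equivalently, the heat maximal operator relative to an arbitrary measure has worst-case weak $(1,1)$ constant $\Theta((4/3)^{d/2})$. Covering arguments bound this constant only by a kissing number, which is provably larger.

We then show that isotropy causes the exponential loss. For a mixture of three concentric Gaussians, no rotation-invariant tilts meet the sampler's hypotheses with subexponential parameters. If the coordinates are instead cooled one at a time, then in every log-smooth mixture a typical point of each component is a warm start with a dimension-free coefficient. Finally, for well-conditioned log-concave components, we determine which ladders of Gaussian tilts lose only a polynomial factor.

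## 1 Introduction

Markov chains with local moves are slow to sample from a multimodal density, because they rarely pass between modes. Tempering does not remove the difficulty, since a mode can have exponentially small weight at an intermediate temperature [WSH09, GLR18]. It is therefore natural to give the sampler some information about where the modes are.

The Annealed Leap-Point Sampler [TMR21] cools the target until it concentrates at known points, and then jumps between them. Lee and Santana-Gijzen [LS25] introduced a reweighted version, Re-ALPS, and proved non-asymptotic bounds for it. Their algorithm multiplies the target $\pi=\sum_k\alpha_k\pi_k$ by tilts $q_\beta(\cdot-x_k)$. Its running time is polynomial in $1/c_{tilt}$, where $c_{tilt}$ is a lower bound on the share of the tilted mass that belongs to component $k$. They verify this condition for spherical Gaussians under separation hypotheses.

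In that framework the points $x_k$ are advice, supplied by optimization or prior knowledge. This presupposes that suitable points exist. In this paper we determine when they do, and find that the answer is governed by the number of directions cooled simultaneously. Cooling $r$ directions at a time costs a factor of order $(4/3)^{r/2}$ in the worst case, whatever the ambient dimension.

The main difficulty is that one point must work at every temperature, for components of arbitrary shape. We handle this through a maximum principle of independent interest. The largest value of a mixture of spherical Gaussians, with arbitrary variances, is at most $C(4/3)^{d/2}$ times its largest value at one of the centres.

### 1.1 Warm starts in sampling and in analysis

**Sampling with advice.** Without advice, perturbed mixtures of two Gaussians can require exponentially many queries [GLR18]. With enough samples from $\pi$ itself, it suffices to start a Markov chain from the data [KLV25]. Warm starts lie between these settings. Lee and Santana-Gijzen note that their definition may force separation between components, and suggest tilts with adaptively chosen covariances. Our results show that anisotropy is necessary in general, but that the covariances need not be adapted to the components.

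**Maximal functions.** The warm start condition is a bound on a maximal function taken relative to $\pi_k$. Relative to Lebesgue measure, the heat maximal operator has a dimension-free weak $(1,1)$ bound by Hopf's ergodic theorem; see [SS83]. That argument does not apply to general measures.

For general measures, the best earlier bound we know comes from writing a Gaussian as a mixture of indicators of balls. Aldaz [Ald21] showed that the worst-case weak $(1,1)$ constant for centred balls is the strict kissing number. The classical upper bound for this number is $2^{(0.401+o(1))d}$ [KL78], whereas $(4/3)^{d/2}=2^{0.2075\ldots d}$. No improved kissing bound could yield our theorem, because that number is at least a constant times $d^{3/2}(4/3)^{d/2}$ [JJP18].

At a single temperature, the existence of a finite constant is the covering lemma of kernel regression [DK89]. We recall its growth in $d$ being discussed on MathOverflow, but know of no source for its exact value, which we give in Proposition 3.2.

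**Theoretical tools.** Maximum principles with a multiplicative constant go back to Ugaheri [Uga50]. For one symmetric kernel, they are known to imply weak-type bounds for ratios of potentials [QV18]. We need a non-symmetric version, with a different bandwidth at each point.

We bound energies on the sphere by positive definiteness, as in Sidel'nikov's inequality [Sid74]. Cohn and de Courcy-Ireland [CdCI18] showed that such methods can be sharp for Gaussian energies in high dimension. The martingale obtained by revealing coordinates in turn is standard; see [CE22].

### 1.2 Problem statement and assumptions

Let $\pi=\sum_{k=1}^M\alpha_k\pi_k$ be a mixture of probability measures on $\mathbb R^d$, with all $\alpha_k>0$. Let $(q_\beta)_{\beta\ge0}$ be nonnegative functions with $q_0\equiv1$ that concentrate at the origin as $\beta\to\infty$.

**Definition 1.1.** The *tilt coefficient* of a point $x$ for component $k$ is
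$$c_k(x)=\inf_{\beta\ge0}\frac{\alpha_k\int q_\beta(y-x)\,d\pi_k(y)}{\int q_\beta(y-x)\,d\pi(y)}.$$

Assumption 1.1 of [LS25] requires points with $c_k(x_k)\ge c_{tilt}$. It also requires each tilted component $p\propto\pi_k\,q_\beta(\cdot-x_k)$ to satisfy a Poincaré inequality. We work with Langevin dynamics, for which this reads $\operatorname{Var}_pf\le C_{\rm P}\int|\nabla f|^2dp$, and for which the remaining condition on Dirichlet forms is automatic. Taking $\beta=0$ shows that $c_k(x)\le\alpha_k$.

**Problem 1.2.** For a given family of tilts, how small can $\sup_xc_k(x)/\alpha_k$ be? For which families is a point drawn from $\pi_k$ a warm start?

Our main theorem needs no hypothesis on the components. For anisotropic tilts we use the following one, which involves neither convexity nor separation.

**Assumption 1.3.** Each $\pi_k$ has a density $e^{-V_k}$ with $V_k\in C^2$ and $\nabla^2V_k\preceq\Lambda I$.

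### 1.3 Organization of paper

Section 2 defines the tilting families and gives examples. Section 3 states the results and outlines the proofs, and Section 4 discusses their limits. Appendix A proves the maximum principle, and Appendix B deduces the main theorem. Appendices C, D and E treat radial tilts, blockwise tilts and general Gaussian ladders.

### 1.4 Notation

Throughout,
$$\Gamma_d=(4/3)^{d/2},\qquad g_\beta(x)=e^{-\beta|x|^2/2},\qquad g_A(x)=e^{-\langle x,Ax\rangle/2}\quad(A\succeq0).$$
For finite Borel measures $\mu\ne0$ and $\nu$, set
$$\mathcal R_\mu\nu(x)=\sup_{\beta\ge0}\frac{g_\beta*\nu(x)}{g_\beta*\mu(x)}.$$
The letter $C$ denotes a universal constant, which may change between statements. The vector $\Theta$ is uniform on the unit sphere. The measure $\sigma_R$ is uniform on the sphere of radius $R$, with $\sigma_0=\delta_0$. We identify a measure with its density when it has one.

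## 2 The Tilting Families

### 2.1 Isotropic and blockwise tilts

The *isotropic Gaussian family* is $q_\beta=g_\beta$, which is the choice made in [LS25]. For this family, $c_k=\alpha_k/\mathcal R_{\pi_k}\pi$.

**Definition 2.1.** Split the coordinates into blocks $x=(x_{(1)},\dots,x_{(J)})$ of size at most $r$, the first having size exactly $r$. Let $a=\Lambda d$. For $1\le j\le J$ and $0\le b\le a$, the *blockwise family* is given by
$$q_{(j-1)a+b}(x)=\exp\Big(-\frac a2\sum_{i<j}|x_{(i)}|^2-\frac b2|x_{(j)}|^2\Big).$$
For $\beta\ge Ja$, set $q_\beta=g_{\beta/J}$.

This family depends on the target only through $\Lambda$. When $r=d$ it is the isotropic family.

### 2.2 Motivating examples

**Example 2.2 (An isotropic tilt leaves the typical set).** Let $\pi_1=N(0,I)$ and $|x|^2=d$. The tilt of $\pi_1$ towards $x$ is $N(tx,(1-t)I)$, where $t=\beta/(1+\beta)$. Its mean squared norm is $(1-t+t^2)d$. This equals $d$ at both ends of the path, but only $3d/4$ in the middle. A second component $\pi_2=N(0,\frac34I)$ takes over there:
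$$\frac{g_1*\pi_2(x)}{g_1*\pi_1(x)}=(8/7)^{d/2}e^{-d/28}\ge e^{0.03d}.$$
In contrast, fixing some coordinates of a point $x\sim\pi_1$ and resampling the rest gives another point with law $\pi_1$.

**Example 2.3 (The constant $4/3$).** Let $\pi_1=\sigma_1$ and $\pi_2=\delta_0$. From a point $x$ of the sphere, all of $\pi_2$ lies at distance $1$. The part of $\pi_1$ within that distance is a cap of angle $60^\circ$. Up to polynomial factors, its mass is $(\sin60^\circ)^d=1/\Gamma_d$.

## 3 Main Results

Our main theorem says that Example 2.3 is the worst case.

**Theorem 3.1 (Isotropic Gaussian tilts).**

1. For all finite Borel measures $\mu\ne0$ and $\nu$ on $\mathbb R^d$, and all $t>0$,
$$\mu\{\mathcal R_\mu\nu>t\}\le C\,\Gamma_d\,\frac{\nu(\mathbb R^d)}t.\tag{3.1}$$
Hence, in every mixture, a point $x\sim\pi_k$ satisfies $c_k(x)\ge\delta\alpha_k/(C\Gamma_d)$ with probability at least $1-\delta$.
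2. There is an equal-weight mixture $\pi$ of three densities such that $c_1(x)\le4/\Gamma_d$ for **every** $x\in\mathbb R^d$. Moreover, every decomposition of this $\pi$ into finitely many measures with finite Poincaré constants has a component obeying the same bound.

By part 2, the constant in (3.1) cannot be less than $\Gamma_d/12$. At a single temperature there is an exact inequality.

**Proposition 3.2 (One level).** For probability measures $\mu,\nu$ and any $\beta>0$,
$$\int\frac{g_\beta*\nu}{g_\beta*\mu}\,d\mu\le\Gamma_d.$$
Equality holds for $\mu=N(0,I/\beta)$ and $\nu=\delta_0$.

One might hope to avoid the loss with a different profile, such as a heavy-tailed one. The next theorem rules this out, even if the profiles are tailored to the target and the ladder is arbitrarily long. As in [LS25], level $1$ is the coldest and level $L$ is the target.

**Theorem 3.3 (Radial tilts).** Let $d$ exceed a universal constant, and let
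$$\pi_1=N(0,I),\qquad\pi=\tfrac13\big(\pi_1+N(0,\tfrac34I)+N(0,\tfrac43I)\big).$$
Let $x\in\mathbb R^d$. Let $q_1,\dots,q_L$ be nonnegative radial functions with $q_L\equiv1$ and $0<\int q_l(y-x)\,d\pi(y)<\infty$. Put $p_l\propto\pi_1\,q_l(\cdot-x)$, and suppose the following hold.

1. (Warm start) $\frac13\int q_l(y-x)\,d\pi_1(y)\ge c_{tilt}\int q_l(y-x)\,d\pi(y)$ for every $l$.
2. (Local mixing) Every $p_l$ has Poincaré constant at most $C_{\rm P}$.
3. (Adjacent levels) $\chi^2(p_{l+1}\|p_l)\le\chi^2_{max}$ for every $l<L$.
4. (Cold first level) $p_1\{|y-x|\le\sqrt d/200\}\ge1/2$.

Then
$$c_{tilt}\le20\,(1+C_{\rm P})(1+\chi^2_{max})\,e^{-d/300}.$$

Without rotation invariance, the dependence on the dimension disappears.

**Theorem 3.4 (Blockwise tilts).** Under Assumption 1.3, use the family of Definition 2.1. With probability at least $1-\delta$, a point $x\sim\pi_k$ satisfies
$$c_k(x)\ge\frac{\delta\alpha_k}{C\,\Gamma_r}.$$
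For every $r\le d$, some equal-weight mixture of three densities satisfies Assumption 1.3 and has $c_1(x)\le4/\Gamma_r$ for all $x$.

**Corollary 3.5.** Suppose that $\lambda I\preceq\nabla^2V_k\preceq\Lambda I$ for all $k$, with $\lambda>0$, and take $r=1$. Then there are points for which Assumption 1.1 of [LS25] holds with $C_{\rm P}=1/\lambda$ and $c_{tilt}=\min_k\alpha_k/C$. Points $x_k\sim\pi_k$ satisfy it with probability at least $1-\delta$, with $c_{tilt}=\delta\min_k\alpha_k/(CM)$.

The first value of $c_{tilt}$ is optimal up to the constant. The corollary covers every mixture of nondegenerate Gaussians, including the one in Theorem 3.3.

Finally, we consider arbitrary Gaussian tilts. Fix $0<\lambda\le\Lambda$. For $A\succeq0$ with eigenvalues $a_j$, define the *active rank*
$$\mathrm r(A)=\sum_{j=1}^d\min\{a_j/\lambda,\ 1,\ \Lambda/a_j\}.$$
It counts the directions in which the tilt is neither much weaker nor much stronger than a component.

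**Theorem 3.6 (Gaussian ladders).** Let $A_1,\dots,A_L\succeq0$ and $\mathrm r=\max_l\mathrm r(A_l)$. Let $K$ be the least constant such that
$$\mu\Big\{\max_l\frac{g_{A_l}*\nu}{g_{A_l}*\mu}>t\Big\}\le\frac Kt$$
for all $t>0$, all probability measures $\nu$, and all probability densities $\mu=e^{-V}$ with $\lambda I\preceq\nabla^2V\preceq\Lambda I$. Then
$$\frac{(4/3)^{\mathrm r/2}}{17\sqrt d}\le K\le L\,e^{\mathrm r/2}.$$
In particular, for ladders of polynomial length, $K$ is polynomial in $d$ if and only if $\mathrm r=O(\log d)$.

### 3.1 Proof Overview

1. **Replacing a covering by a potential.** At each point where $\mathcal R_\mu\nu>t$, some Gaussian has $t$ times more mass under $\nu$ than under $\mu$. A fixed-point argument combines these Gaussians into a function that is nearly $1$ or more on that set, and exactly $1$ at the centres used. It remains to bound this function elsewhere.

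2. **Proving the maximum principle.** Viewed from the point of evaluation, the centres have directions on a sphere. For centres with comparable distances and bandwidths, the interaction dominates a power of $\frac23(1+\langle\theta,\theta'\rangle)$. This kernel is positive definite, so uniform directions minimize its energy. Its strict log-concavity in $\langle\theta,\theta'\rangle$ absorbs the variation in distance and bandwidth, which is why no power of $d$ is lost.

3. **Finding a bottleneck for radial tilts.** A radial tilt cannot change the conditional law on a sphere around $x$. For a whole range of radii, that law lies mostly where another component dominates. These spheres form a bottleneck at every level.

4. **Combining blocks.** We apply (3.1) within each block, conditionally on the earlier ones. A stopping time charges failures in different blocks to disjoint events, so the bound does not grow with the number of blocks.

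## 4 Conclusion and Further Work

Whether warm starts exist depends on the tilts as much as on the target. With isotropic tilts, the hypothesis of [LS25] can fail exponentially for every choice of advice. With one-coordinate tilts, it holds for every log-smooth mixture.

**Scope.** Our results concern the existence of warm starts, not the cost of finding them. We do not verify the additional ladder and initialization conditions in Assumption 3.1 of [LS25], and we make no claim about running time. Theorem 3.3 concerns the decomposition into three Gaussians, whereas part 2 of Theorem 3.1 covers all decompositions.

**Open questions.** We have not optimized the constant in (3.1). Does the inequality hold with $C=1$? It would also be useful to know which non-log-concave components keep a good Poincaré constant along the blockwise family.

## A A Maximum Principle for Gaussian Mixtures

We begin with three lemmas on the kernel $\big(\frac23(1+\langle\theta,\theta'\rangle)\big)^n$. For $d\ge2$ and integers $n\ge0$, write
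$$E_n=\mathbb E\big(\tfrac23(1+\Theta_1)\big)^n.$$

**Lemma A.1 (Uniform directions minimize energy).** For unit vectors $\theta_i$ and weights $a_i\ge0$,
$$\sum_{i,j}a_ia_j\big(\tfrac23(1+\langle\theta_i,\theta_j\rangle)\big)^n\ge E_n\Big(\sum_ia_i\Big)^2.$$

*Proof.* Let $\Psi(\theta)=(2/3)^{n/2}(1,\theta)^{\otimes n}$ and $\bar\Psi=\mathbb E\Psi(\Theta)$. The left side is $|\sum_ia_i\Psi(\theta_i)|^2$. By rotation invariance, $\langle\Psi(\theta),\bar\Psi\rangle=E_n$ for every unit vector $\theta$, so $|\bar\Psi|^2=E_n$. Apply Cauchy–Schwarz to $\langle\sum_ia_i\Psi(\theta_i),\bar\Psi\rangle$. ∎

**Lemma A.2 (Size of the energy).** With $D=d-1$, we have
$$1/E_n\le2\,\Gamma_d\,e^{-(\sqrt n-\sqrt D)^2/12}.$$

*Proof.* The variable $(1+\Theta_1)/2$ has law $\mathrm{Beta}(D/2,D/2)$. Therefore
$$\frac{E_{k+1}}{E_k}=\frac43\cdot\frac{D/2+k}{D+k}=1+\frac{k-D}{3(k+D)}.$$
The function $h(v)=\log\frac{2+4v}{3+3v}$ is increasing, and $\int_0^1h=\frac12\log\frac34$. Hence
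$$\log E_D=\sum_{k=0}^{D-1}h(k/D)\ge D\int_0^1h-\big(h(1)-h(0)\big)=\frac D2\log\frac34-\log\frac32.$$

For $n>D$, the bound $\log(1+v)\ge3v/4$ on $[0,1/3]$ gives
$$\log\frac{E_n}{E_D}\ge\sum_{k=D}^{n-1}\frac{k-D}{4(n+D)}\ge\frac{(n-D)^2}{8(n+D)}-\frac18.$$
For $n<D$, the bound $-\log(1-v)\ge v$ gives
$$\log\frac{E_n}{E_D}\ge\sum_{k=n}^{D-1}\frac{D-k}{6D}\ge\frac{(n-D)^2}{12D}.$$
Since $(n-D)^2\ge(n+D)(\sqrt n-\sqrt D)^2$, both bounds are at least $(\sqrt n-\sqrt D)^2/12-1/8$. Finally, $\frac32e^{1/8}<2$. ∎

**Lemma A.3 (Kernel comparison).** Let $m\ge1$ be an integer. Suppose that $(m-1)^2\le\frac32u\le m^2$, $\tau\in[\frac9{10},1]$ and $s\in[-1,1]$. Then
$$e^{u\tau(s-\tau/2)}\ge e^{-4}\big(\tfrac23(1+s)\big)^{m^2}.$$

*Proof.* We may assume $s>-1$. Put $z=s-\frac12$. Since $z\le\tau/2+z^2/(2\tau)$,
$$\tau(s-\tau/2)=z+(1-\tau)(\tau/2-z)\ge z-z^2/18.$$
We have $\frac23m^2-\frac43m\le u\le\frac23m^2$, so
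$$u\tau(s-\tau/2)\ge\tfrac23m^2z-\tfrac43m|z|-\tfrac1{27}m^2z^2.$$
On the other hand, $\log(1+v)\le v-v^2/3$ for $-1<v\le1/3$. Taking $v=\frac23z$ gives
$$m^2\log\big(\tfrac23(1+s)\big)\le\tfrac23m^2z-\tfrac4{27}m^2z^2.$$
The difference of the two left sides is at least $\frac19(m|z|)^2-\frac43m|z|\ge-4$. ∎

**Theorem A.4 (Maximum principle).** Let $U(y)=\sum_{i=1}^Nw_i\,g_{\beta_i}(y-x_i)$ on $\mathbb R^d$, with $w_i>0$ and $\beta_i\ge0$. Then
$$\sup_yU(y)\le C\,\Gamma_d\max_jU(x_j).$$

*Proof.* By embedding $\mathbb R$ in $\mathbb R^2$, we may assume $d\ge2$. After translating and rescaling the weights, it suffices to bound $U(0)$ when $\max_jU(x_j)=1$. We may assume that no $x_i$ is $0$. Set
$$\rho_i=|x_i|,\qquad\theta_i=x_i/\rho_i,\qquad u_i=\beta_i\rho_i^2,\qquad a_i=w_ie^{-u_i/2}.$$
Then $U(0)=\sum_ia_i$. Expanding $|x_j-x_i|^2$ shows that, for every $j$,
$$\sum_ia_ik_{ij}=U(x_j)\le1,\qquad k_{ij}=\exp\Big[u_i\frac{\rho_j}{\rho_i}\Big(\langle\theta_i,\theta_j\rangle-\frac{\rho_j}{2\rho_i}\Big)\Big].\tag{A.1}$$

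*Remote centres.* Relabel so that $\rho_1$ is the smallest radius. Call $i$ remote if $u_i\rho_1/\rho_i\le d/11$. For such $i$,
$$k_{i1}\ge\exp(-\tfrac32u_i\rho_1/\rho_i)\ge e^{-3d/22}\ge1/\Gamma_d.$$
By (A.1) with $j=1$, the remote indices contribute at most $\Gamma_d$ to $U(0)$.

*The other centres.* Divide the remaining indices into cells $(m,h)$, for integers $m\ge1$ and $h\ge0$, by the conditions
$$(m-1)^2<\tfrac32u_i\le m^2,\qquad(10/9)^h\le\rho_i/\rho_1<(10/9)^{h+1}.$$
An index in cell $(m,h)$ satisfies
$$(h+1)/9\le\rho_i/\rho_1<11u_i/d\le8m^2/d.$$
For each $m$, there are therefore at most $72m^2/d$ nonempty cells.

Fix a cell, and let $S$ be the sum of its weights $a_i$. For two indices in it with $\rho_j\le\rho_i$, Lemma A.3 bounds $k_{ij}$ from below. With all sums taken over the cell, (A.1) and Lemma A.1 give
$$S\ge\sum_{i,j}a_ia_jk_{ij}\ge\frac12\sum_{i,j}a_ia_j\max\{k_{ij},k_{ji}\}\ge\frac{e^{-4}}2E_{m^2}S^2.$$
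Thus $S\le2e^4/E_{m^2}$.

Summing over the cells and applying Lemma A.2,
$$U(0)\le\Gamma_d+288e^4\,\Gamma_d\sum_{m\ge1}\frac{m^2}d\,e^{-(m-\sqrt D)^2/12}.$$
Since $m^2/d\le2+2(m-\sqrt D)^2$, the series is bounded by a universal constant. ∎

## B Proof of Main Theorem

### B.1 The maximal inequality

*Proof of Theorem 3.1, part 1.* The set $\{\mathcal R_\mu\nu>t\}$ is open, so it suffices to bound $\mu(F)$ for a nonempty compact subset $F$. By continuity and compactness, there is $B<\infty$ such that every $x\in F$ has some $\beta(x)\le B$ with
$$g_{\beta(x)}*\nu(x)>t\,g_{\beta(x)}*\mu(x).\tag{B.1}$$

Let $x_1,\dots,x_N\in F$ be an $\varepsilon$-net of $F$, and put $\beta_i=\beta(x_i)$. Brouwer's theorem on $[0,1]^N$ gives a solution of
$$w_j=\Big(1-\sum_{i\ne j}w_i\,g_{\beta_i}(x_j-x_i)\Big)_+,\qquad1\le j\le N.$$
The function $U=\sum_iw_i\,g_{\beta_i}(\cdot-x_i)$ satisfies $U(x_j)\ge1$ for all $j$, with equality when $w_j>0$. Theorem A.4, applied to the terms of positive weight, gives $U\le C\Gamma_d$ everywhere.

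If $y\in F$ and $|y-x_j|\le\varepsilon$, then $|y-x_i|^2-|x_j-x_i|^2\le2\varepsilon\operatorname{diam}F$ for every $i$. Hence $U\ge e^{-B\varepsilon\operatorname{diam}F}$ on $F$. By (B.1),
$$e^{-B\varepsilon\operatorname{diam}F}\mu(F)\le\int U\,d\mu=\sum_iw_i\,g_{\beta_i}*\mu(x_i)\le\frac1t\int U\,d\nu\le\frac{C\Gamma_d\,\nu(\mathbb R^d)}t.$$
Letting $\varepsilon\to0$ proves (3.1). For the statement about mixtures, take $\mu=\pi_k$, $\nu=\pi$ and $t=C\Gamma_d/\delta$. ∎

### B.2 A mixture with no better point

Example 2.3 deals with points on or inside the sphere. A slightly larger sphere deals with the points outside.

**Lemma B.1.** Let $d\ge4$, $\eta=1/(8d)$ and $b=\frac23(d-3)$. There is $b'\ge b$ such that
$$\begin{aligned}g_b*\sigma_1(x)&\le(4/\Gamma_d)\,g_b*\sigma_0(x)&&\text{for }|x|\le1+3\eta,\\g_{b'}*\sigma_1(x)&\le(4/\Gamma_d)\,g_{b'}*\sigma_{1+\eta}(x)&&\text{for }|x|\ge1+\eta.\end{aligned}$$

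*Proof.* Let $\Phi(u)=\mathbb Ee^{u\Theta_1}$. On $[0,\infty)$, the derivative $(\log\Phi)'$ increases from $0$ to $1$. We have
$$g_\beta*\sigma_R(x)=g_\beta(x)\,e^{-\beta R^2/2}\,\Phi(\beta R|x|).$$

The density of $\Theta_1$ is at most $0.4\sqrt d\,(1-s^2)^{(d-3)/2}$. The function $\psi(s)=\frac23(s-\frac12)+\frac12\log(1-s^2)$ satisfies $\psi'(\frac12)=0$ and $\psi''\le-1$. Therefore
$$e^{-b/2}\Phi(b)\le0.4\sqrt d\int_{-1}^1e^{(d-3)\psi}\le0.4\sqrt d\cdot\frac{2.51}{\sqrt{d-3}}\Big(\frac34\Big)^{(d-3)/2}\le\frac{3.1}{\Gamma_d}.$$
For $|x|\le1+3\eta$, we have $\Phi(b|x|)\le e^{3\eta b}\Phi(b)\le e^{1/4}\Phi(b)$. Since $3.1e^{1/4}<4$, the first inequality follows.

For $|x|\ge1+\eta$,
$$\log\frac{g_\beta*\sigma_{1+\eta}(x)}{g_\beta*\sigma_1(x)}\ge\beta\eta\Big[(1+\eta)(\log\Phi)'(\beta)-1-\frac\eta2\Big].$$
The right side does not depend on $x$ and tends to infinity with $\beta$. This gives the second inequality. ∎

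*Proof of Theorem 3.1, part 2.* For $d\le3$ the claim is trivial, since $4/\Gamma_d>1$. Otherwise, let $\varphi$ be uniform on the centred ball of radius $\eta/3$, and take
$$\pi_1=\sigma_1*\varphi,\qquad\pi_2=\varphi,\qquad\pi_3=\sigma_{1+\eta}*\varphi.$$
If $|x|\le1+2\eta$, convolve the first inequality of Lemma B.1 with $\varphi$. Otherwise, convolve the second. In both cases $c_1(x)\le4/\Gamma_d$.

The three supports are at positive distance from one another. In any other decomposition, a component with finite Poincaré constant must therefore lie in just one of them. Some component lies in the support of $\pi_1$, and its weighted measure is at most $\frac13\pi_1$. Its tilt coefficient is then at most $c_1(x)$ at every $x$. ∎

## C Radial Tilts

*Proof of Theorem 3.3.* Put $\varepsilon=e^{-d/300}/c_{tilt}$, and suppose for a contradiction that
$$\varepsilon(1+C_{\rm P})(1+\chi^2_{max})<1/20.\tag{C.1}$$

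*Every level stays in a shell.* The other two Gaussians have densities $\Gamma_de^{-|y|^2/6}$ and $\Gamma_d^{-1}e^{|y|^2/8}$ relative to $\pi_1$. At each point of
$$F=\{|y|^2\le0.83d\}\cup\{|y|^2\ge1.18d\},$$
one of these exceeds $e^{d/300}$. The warm start hypothesis therefore gives $p_l(F)\le\varepsilon$ for every $l$.

If $|x|^2\ge1.2d$, the ball in hypothesis 4 lies in $F$, which contradicts (C.1). Hence $\xi:=|x|^2/d\le1.2$.

*Every level avoids an annulus around $x$.* Let $W=\{0.7d\le|y-x|^2\le0.8d\}$. We claim that
$$p_l(W)\le2\varepsilon\quad\text{for every }l.\tag{C.2}$$
If $x=0$, this holds because $W\subset F$. Otherwise, condition on $|y-x|^2=\rho d$ with $\rho\in[0.7,0.8]$. Because $q_l$ is radial, $p_l$ and $\pi_1$ have the same conditional law.

Let $s$ be the cosine of the angle between $y-x$ and $-x$. Then $|y|^2/d=\xi+\rho-2\sqrt{\xi\rho}\,s$, and the conditional density of $s$ is proportional to
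$$e^{d\sqrt{\xi\rho}\,s}(1-s^2)^{(d-3)/2}.$$
This density is $(d-3)$-strongly log-concave. Its mode $s_*$ therefore satisfies $\mathbb E(s-s_*)^2\le1/(d-3)$. The equation $s_*/(1-s_*^2)=\frac d{d-3}\sqrt{\xi\rho}$ gives
$$2\sqrt{\xi\rho}\,s_*=\sqrt{1+4\xi\rho}-1+O(1/d).$$
By Chebyshev's inequality, with conditional probability at least $1/2$,
$$|y|^2/d\le1+\xi+\rho-\sqrt{1+4\xi\rho}+O(d^{-1/2}).$$
The main term is convex in each of $\xi$ and $\rho$, and is below $0.82$ at the four corners of $[0,1.2]\times[0.7,0.8]$. For large $d$, the set $F$ thus has conditional probability at least $1/2$. This proves (C.2).

*The ladder cannot cross the annulus.* Choose a smooth $f:\mathbb R^d\to[0,1]$ with $|\nabla f|\le1$, equal to $1$ on $\{|y-x|^2\le0.7d\}$ and to $0$ on $\{|y-x|^2\ge0.8d\}$. Let $m_l=\mathbb E_{p_l}f$. By (C.2), $\operatorname{Var}_{p_l}f\le2\varepsilon C_{\rm P}$. Together with (C.1), this gives
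$$m_l(1-m_l)=\operatorname{Var}_{p_l}f+\mathbb E_{p_l}[f(1-f)]<\tfrac1{10}$$
and, by Cauchy–Schwarz,
$$(m_{l+1}-m_l)^2\le\chi^2_{max}\operatorname{Var}_{p_l}f<\tfrac1{10}.$$
So the sequence $m_l$ avoids $[\frac14,\frac34]$ and takes steps shorter than $\frac12$. Hypothesis 4 gives $m_1\ge\frac12$, and hence $m_L>\frac34$.

However, $p_L=N(0,I)$. By Anderson's inequality, $m_L\le\pi_1\{|y|^2\le0.8d\}$, which tends to $0$ as $d\to\infty$. This is a contradiction. ∎

## D Blockwise Tilts

Smoothness enters only through the following lemma. It lets us replace a strong tilt by exact conditioning.

**Lemma D.1.** Let $\mu$ be a mixture of densities satisfying Assumption 1.3, and let $\Sigma\succeq0$. Then, pointwise,
$$\mu*N(0,\Sigma)\ge e^{-\Lambda\operatorname{Tr}\Sigma/2}\mu.$$

*Proof.* By linearity, we may take $\mu=e^{-V}$. For $G\sim N(0,\Sigma)$, Taylor's theorem gives $\mathbb EV(x+G)\le V(x)+\Lambda\operatorname{Tr}\Sigma/2$. Apply Jensen's inequality. ∎

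*Proof of Theorem 3.4.* Let $\mu=\pi_k$ and $\nu=\pi*N(0,I/a)$. Write $\mu_j$ and $\nu_j$ for their marginal densities on the first $j$ blocks, and $x_{<j}$ for the first $j-1$ blocks of $x$. Define
$$Z_j=\nu_j/\mu_j,\qquad W_j(x)=\mathcal R_{\mu_j(x_{<j},\cdot)}\big[\nu_j(x_{<j},\cdot)\big](x_{(j)}).$$
Thus $W_j$ is a maximal function within block $j$, with the earlier blocks fixed.

*Reduction to conditioning.* We claim that
$$\sup_{\beta\ge0}\frac{q_\beta*\pi}{q_\beta*\mu}\le e^{1/2}\max\{W_1,\dots,W_J,Z_J\}.\tag{D.1}$$
First take $\beta=(j-1)a+b$ with $0<b<a$. Up to a constant factor, convolution with $q_\beta$ consists of three operations:

1. Convolve with $N(0,I/a)$.
2. Integrate out the blocks after $j$.
3. Convolve block $j$ with a Gaussian of variance $1/b-1/a$.

The first operation turns $\pi$ into $\nu$. By Lemma D.1, it turns $\mu$ into a density that is at least $e^{-1/2}\mu$. The ratio is therefore at most $e^{1/2}W_j$. The endpoints $b=0$ and $b=a$ follow by continuity.

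For $\beta\ge Ja$, the tilt is an isotropic Gaussian of variance $v\le1/a$. Lemma D.1 gives
$$\pi*N(0,vI)\le e^{(1-av)/2}\nu,\qquad\mu*N(0,vI)\ge e^{-av/2}\mu.$$
The ratio is then at most $e^{1/2}Z_J$. This proves (D.1).

*The stopping time.* Fix $t>0$. Let $T$ be the first $j$ with $Z_j>t$, or $\infty$ if there is none. Then $\mu\{T=j\}\le\nu\{T=j\}/t$, and so $\mu\{T<\infty\}\le1/t$.

Split $\nu_j=\nu_j1_{\{Z_j\le t\}}+\nu_j1_{\{Z_j>t\}}$. The first term is at most $t\mu_j$, so it contributes at most $t$ to $W_j$. Apply (3.1) to the second term, within block $j$ and with $x_{<j}$ fixed:
$$\int\mu_j1_{\{W_j>2t\}}\,dx_{(j)}\le\frac{C\Gamma_r}t\int\nu_j1_{\{Z_j>t\}}\,dx_{(j)}.$$
The event $\{T\ge j\}$ depends only on $x_{<j}$. Integrating over it gives
$$\mu\{T\ge j,\ W_j>2t\}\le\frac{C\Gamma_r}t\,\nu\{T=j\}.$$

The events $\{T=j\}$ are disjoint. So outside a set of $\mu$-measure at most $(1+C\Gamma_r)/t$, we have $T=\infty$ and $W_j\le2t$ for all $j$. There, (D.1) gives $c_k(x)\ge\alpha_k/(2e^{1/2}t)$. Take $t=(1+C\Gamma_r)/\delta$.

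*Sharpness.* We may assume $r\ge4$. Take $\eta,b,b'$ from Lemma B.1 in dimension $r$, and set $v=1/(2b')$. On $\mathbb R^r$, use the components $\sigma_R*N(0,vI)$ for $R=1,0,1+\eta$. As Gaussian convolutions, they have potentials with Hessian at most $I/v$.

Convolving one of them with $g_\beta$ gives $g_{\beta/(1+v\beta)}*\sigma_R$, up to a factor independent of $R$. The parameter $\beta/(1+v\beta)$ takes both values $b$ and $b'$ for $\beta\le1/v$. Dilate space so that $1/v$ becomes $\Lambda$, and multiply each component by $N(0,I_{d-r}/\Lambda)$ in the remaining coordinates. Both required tilts now occur while the first block is cooled. Lemma B.1 gives $c_1\le4/\Gamma_r$ everywhere. ∎

*Proof of Corollary 3.5.* The tilts are log-concave, so every tilted component is $\lambda$-strongly log-concave. Such a measure has Poincaré constant at most $1/\lambda$ [BL76]. For existence, apply Theorem 3.4 to each component with failure probability $1/2$. For random points, apply it with failure probability $\delta/M$ and take a union bound. ∎

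## E General Gaussian Ladders

**Lemma E.1.** Let $q=g_A$ with $A\succeq0$. For finite measures $\omega$ and $\mu\ne0$,
$$\int\frac{(q*\omega)^2}{q*\mu}\,d\mu\le\int q*\omega\,d\omega,$$
with equality when $\mu$ is proportional to $\omega$.

*Proof.* The form $\langle\omega,\omega'\rangle=\iint q(x-y)\,d\omega(x)\,d\omega'(y)$ is positive semidefinite. For a ball $B$, let $h=1_B\,(q*\omega)/(q*\mu)$ and $S=\langle\omega,h\mu\rangle<\infty$. Since $q\ge0$ and $2h(x)h(y)\le h(x)^2+h(y)^2$,
$$\langle h\mu,h\mu\rangle\le\int h^2\,(q*\mu)\,d\mu=S.$$
Cauchy–Schwarz gives $S^2\le\langle\omega,\omega\rangle S$. Now let $B$ increase to $\mathbb R^d$. The equality case is immediate. ∎

We apply the lemma to products of two kinds of one-dimensional measures. For $q(x)=e^{-ax^2/2}$,
$$\begin{aligned}\omega&=\sqrt2\,N(m,1/a):&q*\omega&=e^{-a(x-m)^2/4},&\langle\omega,\omega\rangle&=\sqrt{4/3},\\\omega&=\delta_m:&q*\omega&=e^{-a(x-m)^2/2},&\langle\omega,\omega\rangle&=1.\end{aligned}\tag{E.1}$$

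*Proof of Proposition 3.2.* By linearity in $\nu$ and translation, we may take $\nu=\delta_0$. Use the first choice in (E.1) in every coordinate, with $m=0$. Then $(g_\beta*\omega)^2=g_\beta$ and $\langle\omega,\omega\rangle=\Gamma_d$. ∎

*Proof of Theorem 3.6.* *Upper bound.* By Markov's inequality and a union bound, it suffices to show that for each $A\succeq0$,
$$\int\frac{g_A*\nu}{g_A*\mu}\,d\mu\le e^{\mathrm r(A)/2}.\tag{E.2}$$
Rotate so that $A$ is diagonal.

Suppose first that every $a_j\le\Lambda$. We may take $\nu=\delta_y$. Let $S$ be the left side of (E.2), which is finite by Lemma E.1. Define the probability density
$$p=\frac{g_A(\cdot-y)\,\mu}{S\,(g_A*\mu)}.$$
The function $(g_A*\mu)/g_A(\cdot-y)$ is a mixture of exponentials of affine functions, so it is log-convex. Hence $p$ is $\lambda$-strongly log-concave, and $\operatorname{Var}_p(x_j)\le1/\lambda$ by [BL76].

Let $\omega$ be a product measure centred at the mean of $p$. Use the first choice in (E.1) for the $n$ coordinates with $a_j\ge\lambda$, and the second choice for the others. Lemma E.1 and Jensen's inequality give
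$$(4/3)^{n/2}\ge S\,\mathbb E_p\frac{(g_A*\omega)^2}{g_A(\cdot-y)}\ge S\exp\Big(-\frac12\sum_{a_j<\lambda}a_j\operatorname{Var}_p(x_j)\Big).$$
Here we used $\mathbb E_p(x_j-y_j)^2\ge\operatorname{Var}_p(x_j)$. This proves (E.2) in the present case.

In general, write $x=(x',x'')$, where $x''$ consists of the coordinates with $a_j>\Lambda$. Normalize the Gaussian factor in $x''$ to be a probability density. In the numerator, absorb that convolution into $\nu$. In the denominator, remove it by Lemma D.1, at the cost of a factor $\exp\big(\frac12\sum_{a_j>\Lambda}\Lambda/a_j\big)$.

Now apply the previous case on each slice with $x''$ fixed. This is valid because the left side of (E.2) is linear in $\nu$ and unchanged when $\mu$ is multiplied by a constant. Integrating over $x''$ proves (E.2).

*Lower bound.* Choose a level $A$ with $\mathrm r(A)=\mathrm r$, and diagonalize it. Let $h_j$ be the point of $[\lambda,\Lambda]$ closest to $a_j$, and put $v_j=a_j/h_j$. Then $\mathrm r=\sum_j\min\{v_j,1/v_j\}$.

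Take $\mu=N(0,\operatorname{diag}(1/h_j))$ and $\nu=\delta_0$, and let $R=g_A/(g_A*\mu)$. A Gaussian integral gives
$$S:=\mathbb E_\mu R=\prod_j\Big(1+\frac{v_j}{1+v_j+v_j^2}\Big)^{1/2}\ge\prod_j\Big(1+\frac{\min\{v_j,1/v_j\}}3\Big)^{1/2}\ge(4/3)^{\mathrm r/2}.$$

Under $p=R\mu/S$, the variable $\log R$ is a constant minus $\frac12\sum_j\gamma_jG_j^2$, where the $G_j$ are independent standard normals and $\gamma_j=v_j^2/(1+v_j+v_j^2)\le1$. Its variance is therefore at most $d/2$. By Chebyshev's inequality, some interval $(s,s+1]$ contains $\log R$ with $p$-probability at least $1/(6\sqrt d)$. Hence
$$K\ge e^s\,\mu\{R>e^s\}\ge\frac S{6e\sqrt d}\ge\frac{(4/3)^{\mathrm r/2}}{17\sqrt d}.\qquad∎$$
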